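# DenMap: Exact Planar DBSCAN over Sliding Windows in Time Sublinear in the Density Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a window slides by one point, $\Omega(\tau)$ points can gain or lose core status, where $\tau$ is the density threshold of DBSCAN. Exact incremental algorithms process these changes one by one, and DenForest avoids them by changing the definition of a core. We show that the true DBSCAN clusters can be maintained without visiting the affected points. For integer points in the Euclidean plane and every $\tau$, our structure *DenMap* handles each insertion, expiration and cluster query in $\tilde O(\tau^{2/3})$ expected time, without amortization and in near-linear space. The notation hides factors polylogarithmic in the window size and the coordinate range. Under the combinatorial 4-Clique hypothesis, no combinatorial algorithm achieves a smaller exponent per operation.

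**KEYWORDS:** Density-Based Clustering; Sliding Window; Dynamic Geometric Data Structures; Fine-Grained Complexity

## 1 INTRODUCTION

DBSCAN [8] is widely used to find hot spots in streams of locations. A point is a *core* if at least $\tau$ points lie within distance $\epsilon$ of it, and clusters are formed by chains of cores. To detect a fixed level of congestion, $\tau$ has to grow with the sampling rate and the length of the window. Kim, Koo, Enkhbat and Moon [13], for instance, use $\tau=372$ and $\tau=765$ on their two GPS datasets.

A large threshold makes the set of cores unstable. Consider a stream that alternates between two distant locations, with a window of $2\tau-1$ points. At every slide, each of the $2\tau-2$ surviving points changes its core status. An algorithm that stores the cores explicitly therefore spends $\Omega(\tau)$ time per slide. This applies to Incremental DBSCAN [7], to DISC [14] with unit stride, and to the exact planar algorithm of Gan and Tao [9], which takes polylogarithmic time for constant $\tau$.

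Kim et al. identify the unpredictable lifetime of a core as the source of slow deletions. Their algorithm DenForest [13] uses *nostalgic cores*, which count only earlier neighbors and so have a known expiration time. The resulting clusters are close to those of DBSCAN in experiments, but they are not the same. This leaves the question of what the true clusters cost per slide. We answer it for combinatorial algorithms in the plane, with a conditional lower bound.

**Table 1: Update time in the plane.** The window holds at most $N$ points, and $k$ bounds the size of an $\epsilon$-neighborhood. The first two rows are from [13].

| Method | Exact | Time per slide |
|---|---|---|
| IncDBSCAN [7], DISC [14] | yes | $O(N(\sqrt N+k))$ |
| DenForest [13] | no | $O(\sqrt N+k\log N)$ amortized |
| Gan–Tao [9] | yes | $\tilde O(1)$ amortized for constant $\tau$; $\Omega(\tau)$ in general |
| **DenMap** | **yes** | $\tilde O(\tau^{2/3})$ expected, not amortized |

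Our results, for points with integer coordinates, are the following.

- DenMap maintains exact DBSCAN over a sliding window in $\tilde O(\tau^{2/3})$ expected time per operation and $\tilde O(N)$ space. Its answers are always correct. If points may be deleted in any order, the time is $\tilde O(k^{2/3})$ (Theorem 2). To our knowledge, these are the first exact bounds sublinear in $\tau$ and in $k$.
- A sliding-window structure with time $O(\tau^{2/3-\delta})$ per operation, even after polynomial preprocessing, would detect 4-cliques in time $O(n^{4-\delta'})$ by a combinatorial reduction (Theorem 3). This does not rule out improvements based on fast matrix multiplication.

Section 2 gives the background. Sections 3 and 4 describe DenMap and its operations. Section 5 proves the lower bound, and Section 6 discusses earlier work.

## 2 BACKGROUND

### 2.1 Density-Based Clustering

Two points are *neighbors* if their Euclidean distance is at most $\epsilon$. Several points may share a location, and each point is its own neighbor. A point with at least $\tau$ neighbors is a *core*. A non-core point is a *border* if it has a core neighbor, and *noise* otherwise. A *cluster* is a connected component of the neighbor graph on the cores, together with the adjacent borders.

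### 2.2 Clustering over Sliding Windows

An update either inserts a point or expires the oldest one. The two kinds may be interleaved freely, which covers count-based and time-based windows. A query asks either for the number of clusters, or for the type of a given point and the identifiers of all clusters containing it. Identifiers stay valid until the next update.

The window holds at most $N\ge\tau$ points. Coordinates are integers of absolute value at most $U$, and we may assume $\epsilon\le 3U$. We use the word RAM, and $\tilde O$ hides powers of $\log(NU)$. Each geometric test below is a first-order formula of constant size in algebraic numbers of constant degree and $O(\log NU)$ bits, so it takes $\tilde O(1)$ time. *With high probability* means with probability $1-N^{-c}$ for a large constant $c$.

### 2.3 Known Results

We use the following results.

- **(F1) Nets [10].** For ranges of constant description complexity, a random sample of size $O(t\log N)$ from a set of $N^{O(1)}$ objects hits, with high probability, every range holding more than a $1/t$ fraction of the set.
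- **(F2) Zones [5, 18].** Take $m$ arcs that pairwise meet $O(1)$ times, and a curve that meets each arc $O(1)$ times. The faces of the arrangement visited by the curve have total complexity $O(m\log m)$.
- **(F3) Envelopes [1].** The envelope of $m$ pseudo-lines can be maintained under insertions and deletions in $O(\log^2m)$ worst-case time and linear space. It can be evaluated at an abscissa in $O(\log m)$ time.
- **(F4) Counting.** Given $m$ planes in $\mathbb R^3$ and $K\le m$, the points lying above at most $K$ planes can be covered by $O(m/K)$ interior-disjoint downward vertical prisms, each met by $O(K)$ planes. The prisms and their lists of planes are computable in $O(m\log m)$ time [3]. After $O(K\log K)$ preprocessing of $K$ planes, those below a query point can be counted in $K^{2/3}\log^{O(1)}K$ time [15].
- **(F5) Connectivity [16].** A spanning forest of a graph can be maintained explicitly under edge updates, always correctly, in polylogarithmic expected time for each update. Link-cut trees [20] then supply component identifiers.

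## 3 *DENMAP*

### 3.1 Overview of *DenMap*

A grid reduces the problem to deciding whether two squares contain neighboring cores. Suppose the squares hold $n$ points. DenMap cuts each square into $\tilde O(n^{2/3})$ trapezoids, so that any circle of radius $\epsilon$ crosses trapezoids holding $\tilde O(n^{2/3})$ points. An update rebuilds those trapezoids. In each of the others, all neighbor counts change by the same amount, which is stored as one offset.

The difficulty is that there are about $n^{4/3}$ pairs of trapezoids, and an offset can change many cores at once. We prove that a query needs only $\tilde O(n^{2/3})$ pairs, and that each pair can be decided in $\tilde O(1)$ time from a constant number of stored edges per point. Both claims rest on Lemma 4, which says that the two sets of cores cannot simultaneously follow circles of radius $\epsilon$ where they come close to being connected.

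### 3.2 Core Edge Problem

Replace $\epsilon^2$ by $\lfloor\epsilon^2\rfloor+1/2$, and then scale the plane by $1000$. Neighbors are unchanged, $\epsilon>700$, and every distance between input points differs from $\epsilon$ by more than $1/U$.

Use a grid of side $s=\lfloor\epsilon/100\rfloor$ with integer corners. Two squares are *facing* if their closures contain points at distance exactly $\epsilon$. For two squares that are not facing, either all pairs of points are neighbors or none are.

**Problem 1 (Core edge).** *For facing squares $A$ and $B$, store points with integer weights. A point is* active *if its weight is at least $\tau$. Support these operations:*

- *Insert a point with a given weight, delete a point, or read a weight.*
- $\mathtt{Add}(c,\pm1)$: *change the weights of all stored neighbors of an input point $c$.*
- $\mathtt{Probe}(c)$: *for each square, return the number and the largest weight of the stored neighbors of $c$.*
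- $\mathtt{Edge}$: *decide whether an active point of $A$ has an active neighbor in $B$.*

Rotate by a multiple of $90^\circ$ so that $B$ lies above $A$ and all horizontal offsets between them are below $0.8\epsilon$. Let $S_A$ and $S_B$ be the closed vertical strips spanned by the squares, treated as separate spaces.

When a point is stored, raise it by a random amount below $1/(4U)$, drawn from a sufficiently large set of $N^{O(1)}$ equally spaced values. Draw again if it coincides with another stored point. This preserves neighbors and keeps abscissae integral.

For $c\in S_A$ and $q\in S_B$, define
$$f_c(x)=c_y+\sqrt{\epsilon^2-(x-c_x)^2},\qquad h(c,q)=f_c(q_x)-q_y .$$
Stored points $a\in A$ and $b\in B$ are neighbors exactly when $h(a,b)>0$. Differentiation shows that over $S_B$,
$$|f_c'|\le \tfrac43,\qquad (f_d-f_c)'\ge \frac{d_x-c_x}{\epsilon}\quad\text{whenever } c_x\le d_x. \tag{1}$$
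We use two symmetries of $h$. One is left–right reflection. The other is top–bottom reflection with the strips exchanged.

### 3.3 Chains and Pockets

**Definition 1 (Chain).** *A* chain *is a sequence of* contacts *$(a_i,p_i)\in S_A\times S_B$ with $h(a_i,p_i)=0$ and $h(a_i,p_j)\le0$ for all $i,j$. The abscissae of the $a_i$, and those of the $p_i$, are nondecreasing integers.*

**Definition 2 (Span and pocket).** *A* span *$v$ consists of a contact $(a,p)$ and a later contact $(a',p')$. Its $A$-range is $[a_x,a'_x]$, and its $B$-range is $[p_x,p'_x]$. Let*
$$V_A(v)=\{c: a_x\le c_x\le a'_x,\ h(c,p)\le0,\ h(c,p')\le0\},$$
$$V_B(v)=\{q: p_x\le q_x\le p'_x,\ h(a,q)\le0,\ h(a',q)\le0\}.$$
*The* pocket *$T_A(v)$ is the set of $c\in V_A(v)$ with $h(c,q)>0$ for some $q\in V_B(v)$. The pocket $T_B(v)$ is defined symmetrically.*

The pockets are the regions where an edge between the two contacts can still lie. Write $v<v'$ if $v$ ends no later than $v'$ begins. The *merge* of $v_1<\dots<v_m$ runs from the first contact of $v_1$ to the last contact of $v_m$. The definitions are symmetric, so each lemma in this subsection also holds with $A$ and $B$ exchanged.

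**Lemma 1.** *For spans of one chain:*

(a) *The abscissae of $T_B(v)$ lie strictly inside the $B$-range of $v$.*

(b) *Extending a span can only enlarge its pockets.*

(c) *If $v<v'$ or $v'<v$, then $h\le0$ on $V_A(v)\times V_B(v')$.*

(d) *A pocket is connected and meets each vertical line in an interval.*

*Proof.* Let $v$ have contacts $(a,p)$ and $(a',p')$.

(a) If $q\in V_B(v)$ and $q_x=p_x$, then $q_y\ge p_y$. Hence $h(c,q)\le h(c,p)\le0$ for all $c\in V_A(v)$. The other endpoint is symmetric.

(b) Let $(a'',p'')$ be an earlier contact. Then $f_{a''}\le f_a$ at $p_x$, and by (1) also to the right of $p_x$. So $h(a'',q)\le0$ on $V_B(v)$. By the symmetries, $V_A$ and $V_B$ both grow when either end of the span is extended, and so do the pockets.

(c) Let $v<v'$, $c\in V_A(v)$ and $q\in V_B(v')$. By (1), $f_c\le f_{a'}$ to the right of $p'_x$. Thus $h(c,q)\le h(a',q)\le0$, where the last step is the argument of (b). The other order follows by reflection.

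(d) If the pockets are nonempty, then $a_x<a'_x$, and the graphs of $f_a$ and $f_{a'}$ meet at one point $w$ over the $B$-range. Put $g=\max(f_a,f_{a'})$. Then $T_B(v)$ is the union, over $c\in T_A(v)$, of the regions $g(q_x)\le q_y<f_c(q_x)$ over that range. By (1), $f_c-g$ increases up to $w_x$ and decreases afterwards. Each region is therefore connected and contains $w$. All nonempty vertical sections are intervals starting on the graph of $g$. □

From now on a *circle* has radius $\epsilon$ unless stated otherwise. An *arc* is the part of a closed upper or lower semicircle inside a strip. An arc is a *cap* if it bulges toward the other square, that is, if it is upper in $S_A$ or lower in $S_B$. The other arcs are *cups*.

In Lemmas 2–4, $v_1<\dots<v_m$ are spans of one chain, with $B$-ranges $[l_i,l_i']$. An arc $\alpha$ of $S_A$ with center $o$ meets each $T_A(v_i)$ at a point $c_i$ with abscissa $u_i$. By Lemma 1(a) and integrality,
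$$u_i<u_{i+1},\qquad u_{i+2}>u_i+1,\qquad l'_i\ge l_i+1. \tag{2}$$

**Lemma 2.** *If $\alpha$ is a cup, then $m\le3$. If $\alpha$ is a cap, then for $i<j$,*
$$l_i<u_i+u_j-o_x<l'_j. \tag{3}$$

*Proof.* Choose $q_i\in V_B(v_i)$ with $h(c_i,q_i)>0$. By Lemma 1(c), $f_{c_i}>f_{c_j}$ at the abscissa of $q_i$, and the reverse holds at that of $q_j$. So the graphs meet over $(l_i,l'_j)$, at a point higher than both $c_i$ and $c_j$.

The circles around $c_i$ and $c_j$ meet only at $o$ and $c_i+c_j-o$. For a cap, $o$ is no higher than $c_i$, which gives (3). For a cup, $c_i+c_j-o$ is no higher than $c_i$, so the graphs meet at $o$. If $m\ge4$, then $o_x$ would lie in the disjoint intervals $(l_1,l'_2)$ and $(l_3,l'_4)$. □

For a cap $\alpha$, let $\alpha(u)$ be its point with abscissa $u$, and put $\alpha^*(u)=2\alpha(u)-o$. These points lie on the circle of radius $2\epsilon$ around $o$.

**Lemma 3.** *Let $\alpha$ be a cap, let $m=11$, and let $v$ be the merge of the spans. For $u\in[u_4,u_8]$, every point within $1/(3\epsilon)$ of $\alpha^*(u)$ in both coordinates lies in $T_B(v)$. The abscissae of these points $\alpha^*(u)$ cover $[l_6,l'_6]$.*

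*Proof.* Let $v$ have contacts $(a,p)$ and $(a',p')$. Put $c=\alpha(u)$ and $e=\alpha^*(u)$. By (2) and (3),
$$e_x>u_2+u_3-o_x>l_2\ge l_1+1,$$
and likewise $e_x<l'_{11}-1$. Since $e-c=c-o$, the point $e$ lies on the graph of $f_c$.

The graphs of $f_c$ and $f_{c_1}$ meet at abscissa $\xi=u+u_1-o_x$. We have $\xi-l_1>u-u_2>1$ and $e_x-\xi=u-u_1>1$. By (1), the derivative of $f_c-f_{c_1}$ is at least $1/\epsilon$. Therefore
$$f_c(l_1)\le f_{c_1}(l_1)-1/\epsilon\le p_y-1/\epsilon,$$
$$e_y\ge f_{c_1}(e_x)+1/\epsilon\ge f_a(e_x)+1/\epsilon .$$
The last step holds because $f_{c_1}-f_a$ is increasing and is already positive somewhere in $[l_1,l_1']$. By reflection, the same bounds hold for $(a',p')$.

Thus $c^+=c+(0,1/\epsilon)$ lies in $V_A(v)$. We have $h(c^+,e)=1/\epsilon$, while $h(a,e)$ and $h(a',e)$ are at most $-1/\epsilon$. Moving $e$ as in the statement changes each of these values by at most $7/(9\epsilon)$, which proves the first claim.

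For the second claim, (3) gives $2u_4-o_x<l'_5\le l_6$ and $2u_8-o_x>l_7\ge l'_6$. □

**Lemma 4 (Two arcs).** *If an arc $\beta$ of $S_B$ also meets every $T_B(v_i)$, then $m=O(\log\epsilon)$.*

*Proof.* By Lemma 2 we may assume both arcs are caps. Let $\beta$ have center $o'$ and meet $T_B(v_i)$ at abscissa $x_i$. Applying (3) in each strip gives
$$x_{i-2}<2u_i-o_x<x_{i+2},\qquad u_{i-2}<2x_i-o'_x<u_{i+2},$$
where each inequality holds whenever its indices exist. With $\bar u=(2o_x+o'_x)/3$, these combine to
$$u_{i+4}-\bar u>4(u_i-\bar u),\qquad \bar u-u_{i-4}>4(\bar u-u_i).$$
By (2), only $O(1)$ of the $u_i$ lie within distance $1$ of $\bar u$. Beyond them, on either side, the distance from $\bar u$ at least quadruples every four steps. All these distances are $O(\epsilon)$. □

### 3.4 Maps and Beacons

**Definition 3 (Map).** *A* map *of a strip is built by adding circles in batches. After each batch, draw vertical* walls *upward and downward from every intersection point and endpoint of the arcs. A wall is an open segment that extends to the next arc, or to infinity. Old walls are never erased. The closures of the resulting faces are* trapezoids. *A circle* crosses *a trapezoid if it meets its interior.*

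A trapezoid is bounded by at most two arcs and two vertical sides. Each batch refines the map.

Let $n$ be the number of stored points when the maps are built, and put $r=\lceil n^{1/3}\rceil$. Our maps have $\tilde O(r)$ circles in $\tilde O(1)$ batches. Applying (F2) to the arrangement after each batch gives:

> **(W)** A circle of any radius meets $\tilde O(r)$ walls.

Counting the crossings of arcs with arcs and walls now shows that a map has $\tilde O(r^2)$ trapezoids. A plane sweep constructs it in $\tilde O(r^2)$ time.

The first batch consists of two cups spanning the strip, one just above the square and one just below. They bound a region $D$ of diameter at most $3s$ that contains all stored points of the square.

An *item* is a point assigned to a trapezoid of $D$ that contains it. Under refinement it passes to a part of that trapezoid that contains it. Items are in *general position* if they are distinct and no circle passes through three of them.

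**Lemma 5.** *There is $L=O(\log^2N)$ with the following property. Given $m=O(N)$ items in general position and $z\ge1$, one can add at most $Lm/z$ circles in $O(\log N)$ batches so that, with high probability, every circle crosses trapezoids holding at most $17z$ items in total.*

*Proof.* There is nothing to do unless $t=m/z>1$.

*Test circles.* Cover the centers of the circles meeting $D$ by $O(1)$ squares of side $s$, each containing such a center. Fix one of them, $W$. After a rotation by a multiple of $90^\circ$, it lies above $D$ with horizontal offsets below $0.8\epsilon$. In this frame the curves $f_p$, for $p\in D$, are defined over $W$ and satisfy (1).

Sample $O(t\log N)$ item curves. Add two curves of the same shape passing just above and below $W$, and form the vertical decomposition between these two. It has $\tilde O(t^2)$ closed cells. By (F1), at most $z$ item curves meet the interior of any cell. By (1), a curve that meets a cell but not its interior passes through a corner. So at most $z+8$ item curves meet each cell. The *test circles* are the circles centered at the cell corners, over all $W$.

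*Refinement.* Call a test circle *bad* if it crosses trapezoids holding more than $2z$ items. Add a batch of $O(t\log N)$ random bad circles. No added circle crosses a new trapezoid. By (F1), each new trapezoid is thus crossed by at most a $1/t$ fraction of the previously bad circles.

These circles now cross trapezoids holding at most $m/t=z$ items on average, so at least half of them cease to be bad. Refinement never makes a circle bad. After $O(\log N)$ batches none is bad.

*Arbitrary circles.* Consider a circle meeting $D$, with center $c\in W$ in the cell $\sigma$. The test circles at the corners of $\sigma$ cross trapezoids holding at most $8z$ items. Let $F\subseteq D$ be any other trapezoid crossed by the circle around $c$.

For each corner $w$, the function $h(\cdot,w)$ has a constant nonzero sign on the interior of $F$. Some $p$ in that interior has $h(p,c)=0$. The corner signs cannot all agree, because by (1) a curve passing above all corners, or below all corners, misses $\sigma$. By continuity, $f_p$ therefore meets $\sigma$ for every $p\in F$. All such trapezoids together hold at most $z+8\le9z$ items. □

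**Definition 4 (Beacon and client).** *A stored point $p$ has a* beacon *for each cap $\alpha$ bounding its trapezoid. The beacon is a random point of a fine grid with $O(\log NU)$-bit coordinates, within $1/(4\epsilon)$ of $\alpha^*(p_x)$ in both coordinates. If it lies in the region $D$ of the other strip, it becomes an item there, and $p$ is a* client *of the trapezoid to which it is assigned. The* load *of a trapezoid is the number of its stored points plus the number of its clients.*

The beacons of each map load the other map, and refining a map creates new beacons. The next lemma resolves this circularity. We assume $r^2\ge68L$. Otherwise $n=\tilde O(1)$, and Problem 1 is solved by brute force.

**Lemma 6.** *In $\tilde O(n^{4/3})$ time one can build maps of both strips, with $\tilde O(r)$ circles in $\tilde O(1)$ batches, such that with high probability every circle crosses trapezoids of total load $\tilde O(r^2)$.*

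*Proof.* Apply Lemma 5 to the stored points of each strip, with $z=r^2/(68L)$. From then on, any circle crosses trapezoids of that strip holding at most $r^2/(4L)$ stored points. Let $X_0$ be the set of all beacons, so $|X_0|\le2n$.

While $|X_i|>r^2$, apply Lemma 5 to $X_i$ in both strips, with $z=r^2$. This adds at most $L|X_i|/r^2$ circles. A point's trapezoid acquires a new bounding arc only if one of these circles crosses it. This happens to at most $|X_i|/4$ points. Draw beacons for their new caps, and call this set $X_{i+1}$. Then $|X_{i+1}|\le|X_i|/2$.

There are $O(\log n)$ steps, and they add $\tilde O(r)$ circles. Each final beacon belongs to some $X_i$, and each $X_i$ contributes at most $17r^2$ to the load crossed by a circle.

General position holds with high probability, since each of the $O(n)$ items has only $O(n^2)$ forbidden ordinates. If a random choice fails and $|X_i|$ does not halve, we stop and keep the current maps and beacons. The size bounds therefore always hold.

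Each batch compares $\tilde O(r^2)$ test circles with $\tilde O(r^2)$ trapezoids and relocates $O(n)$ items. The total time is $\tilde O(r^4)$. □

## 4 OPERATIONS OF *DENMAP*

We describe the data for a trapezoid $F$ of $S_A$. Trapezoids of $S_B$ are symmetric.

### 4.1 Updating Weights

The trapezoid $F$ stores a time stamp, its clients, and its points in decreasing order of weight. Weights are kept relative to one offset. The active points always form a prefix of this list.

A balanced tree over the list stores at each node the upper envelope of the curves $f_a$ in its subtree. It answers two requests in $\tilde O(1)$ time:

- find an active $a\in F$ maximizing $f_a(x)$;
- find the heaviest neighbor in $F$ of a stored point of $B$.

The trapezoid also stores the sorted abscissae of its points.

**Definition 5 (Footprint).** *For each prefix of the list that contains $a$, consider the open interval of interior abscissae of $S_B$ on which $f_a$ is strictly highest in that prefix. These intervals shrink as the prefix grows. If one is nonempty, choose $x$ in the last nonempty one. The* footprint *of $a$ is $(x,f_a(x))$.*

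Whatever the offset is, if $a$ contributes a piece to the envelope of the active points of $F$, then its footprint lies on that piece. All footprints are found in $\tilde O(|F|)$ time by inserting the curves in list order, since each curve leaves the envelope at most once.

A *refresh* of $F$ has three steps.

**STEP 1 (Rebuilding).** Recompute the weights, the sorted lists, the envelopes and the footprints. Set the time stamp.

**STEP 2 (Recording edges).** For each $a\in F$ with a footprint, find a trapezoid $G$ containing a short vertical segment that hangs down from the footprint. Record the edge from $a$ to its heaviest neighbor in $G$, if there is one. For each client $b$ of $F$, record the edge from $b$ to its heaviest neighbor in $F$, if there is one.

**STEP 3 (Indexing).** Group the recorded edges by the trapezoid $G$ of their endpoint in $B$. Sort each group by decreasing weight in $F$, and store prefix maxima of the weights in $G$, both relative to the offsets. Also store the sorted abscissae of the clients from each $G$.

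A refresh takes time near-linear in the load of $F$. Until $F$ or $G$ is refreshed again, one binary search tells whether some edge recorded by $F$ for $G$ has two active endpoints.

$\mathtt{Add}(c,\pm1)$ refreshes the trapezoids crossed by the circle around $c$, and adjusts the offsets of those inside it. Inserting or deleting a point updates the client lists for its beacons and refreshes its trapezoid. If several trapezoids are refreshed together, Step 1 is completed for all of them first. $\mathtt{Probe}$ scans the crossed trapezoids, and reads the size and the largest weight of each trapezoid inside the circle.

For $O(r^2)$ operations after the construction, new points add only $O(r^2)$ load. Every trapezoid is crossed by some circle, so Lemma 6 also bounds each individual load. All operations above therefore take $\tilde O(r^2)$ time with high probability, and $\tilde O(n)$ time always.

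### 4.2 Finding a Core Edge

#### 4.2.1 The Search Procedure

The procedure $\mathtt{Search}$ takes sets $\mathcal F$ and $\mathcal G$ of nonempty trapezoids in the two strips, and a stopping rule. If $\mathcal F$ has no active point, it ends at once.

Otherwise, let $E$ be the upper envelope of $f_a$ over the active points $a$ of $\mathcal F$. The *contact at* an integer $x$ is $(a,(x,E(x)))$, where $a$ is an active point attaining $E(x)$. By (1), contacts at increasing integers form a chain. To *test* a contact against a trapezoid is to check whether $a$ has an active neighbor there.

The root span joins the contacts at the two sides of $S_B$, and both are tested against all of $\mathcal G$. For a span $v$, let $\mathcal F_v$ and $\mathcal G_v$ list the members of $\mathcal F$ and $\mathcal G$ that meet $T_A(v)$ and $T_B(v)$, respectively. By Lemma 1(b), they can be found by filtering the parent's lists. Then:

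1. If a list is empty, or the $B$-range has length $1$, drop $v$.
2. Otherwise, if the stopping rule applies, declare $v$ *terminal*.
3. Otherwise, *split* $v$ at the contact at a middle integer $x$ of its $B$-range. Test that contact against $\mathcal G_v$, and continue with the two child spans.

The new contact is found by examining the two contacts of $v$ and the trapezoids of $\mathcal F_v$. Indeed, a point attaining $E(x)$ lies in $V_A(v)$ by (1). If its curve is strictly higher at $x$ than those of both contacts, it lies in $T_A(v)$.

The recursion has depth $O(\log\epsilon)$, and the spans on each level are ordered by $<$.

**Lemma 7.** *Suppose an active point $b$ of $\mathcal G$ has an active neighbor in $\mathcal F$, and no test succeeds. Then some terminal span $v$ has $b\in T_B(v)$, and $T_A(v)$ contains every active point of $\mathcal F$ attaining $E(b_x)$.*

*Proof.* Let $a$ attain $E(b_x)$, so $h(a,b)>0$. Suppose $b_x$ lies in the $B$-range of $v$, and both contacts of $v$ were tested against the trapezoid of $b$. This holds at the root.

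The tests failed, so $b\in V_B(v)$. Moreover $b_x$ is not an end of the range, since the contact at $b_x$ would be a neighbor of $b$. By (1), $a\in V_A(v)$. Thus $a$ and $b$ lie in the pockets. Since $b_x$ is an integer, $v$ is not dropped. If $v$ is split, the new contact is tested against the trapezoid of $b$, and the supposition holds for a child. □

#### 4.2.2 One Pair of Trapezoids

**Lemma 8.** *Whether trapezoids $F\subseteq S_A$ and $G\subseteq S_B$ contain active neighbors can be decided in $\tilde O(1)$ time.*

*Proof.* By symmetry, assume $F$ was refreshed no earlier than $G$. Then the points of both trapezoids, and their orders by weight, are the same as when $F$ recorded its edges.

Run $\mathtt{Search}$ on $\{F\}$ and $\{G\}$, stopping at $v$ if either of the following holds:

- (i) $T_B(v)\subseteq G$;
- (ii) every point of $G$ with abscissa in the $B$-range of $v$ is a client of $F$.

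Condition (ii) is checked by comparing two counts. Answer yes if a test succeeds, or if an edge recorded by $F$ for $G$ has two active endpoints.

*Correctness.* A positive answer exhibits an active edge. Conversely, suppose an active $b\in G$ has an active neighbor in $F$ and no test succeeds. Take the terminal span $v$ of Lemma 7.

Under (ii), $b$ is a client. Its recorded neighbor is the heaviest one in $F$, and so is active.

Under (i), choose an active $a$ that attains $E(b_x)$ and is strictly highest on an open interval with $b_x$ in its closure. Such a point exists because distinct curves meet at most once. Since $a\in T_A(v)$, it belongs to neither contact of $v$. So the whole interval on which it is strictly highest lies inside the $B$-range of $v$.

The footprint of $a$ lies over that interval. Points slightly below the footprint are therefore interior to $T_B(v)$, and hence to $G$. Step 2 thus recorded the edge from $a$ to its heaviest neighbor in $G$. That neighbor is at least as heavy as $b$, so it is active.

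*Time.* We show that each level has $O(\log\epsilon)$ split spans. The pocket $T_B$ of a split span meets $G$ without being contained in it, so it meets the boundary of $G$. Each vertical side accounts for at most one span by Lemma 1(a). Each cup accounts for at most three by Lemma 2.

Let $\beta$ be a cap bounding $G$. Group the split spans whose pocket meets $\beta$ into consecutive blocks of eleven, leaving at most ten over. Let $\bar v$ be the merge of a block. Its pocket $T_A(\bar v)$ meets $F$.

Suppose that pocket were contained in $F$. Apply Lemma 3 with the strips exchanged. Every point of $G$ in the $B$-range of the sixth span would have its beacon for $\beta$ in the interior of $F$. That span would then have stopped by (ii).

So $T_A(\bar v)$ meets the boundary of $F$. Each vertical side of $F$ accounts for at most one block. Each arc of $F$ accounts for $O(\log\epsilon)$ blocks, by Lemma 4 applied to that arc, $\beta$ and the merged spans. □

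#### 4.2.3 All Pairs of Trapezoids

**Lemma 9.** *$\mathtt{Edge}$ can be answered in $\tilde O(r^2)$ time.*

*Proof.* Run $\mathtt{Search}$ on all nonempty trapezoids, stopping when one of the two lists has a single member. At each terminal span, apply Lemma 8 to every pair in $\mathcal F_v\times\mathcal G_v$. This is correct by Lemma 7.

The work at a span is near-linear in the size of its parent's lists, or in $r^2$ at the root. It therefore suffices to show that $\sum_v(|\mathcal F_v|+|\mathcal G_v|)=\tilde O(r^2)$, where $v$ ranges over the split spans of one level.

Each pocket of such a span is connected and meets at least two trapezoids. So it meets the boundary of every trapezoid in its list.

We claim that each arc $\alpha$ of the map of $S_A$ meets $\tilde O(r)$ of the pockets $T_A(v)$. By Lemma 2 we may assume that $\alpha$ is a cap. Group the spans in question into consecutive blocks of eleven, and let $\bar v$ denote the merge of a block. There are two cases.

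- *$T_B(\bar v)$ meets an arc of the other map.* That map has $\tilde O(r)$ arcs, and by Lemma 4 each accounts for $O(\log\epsilon)$ blocks.
- *$T_B(\bar v)$ meets no arc.* The pocket $T_B$ of the sixth span meets the boundary of a trapezoid at some point $q$, which must lie on a wall. By Lemma 3, some point $\alpha^*(u)\in T_B(\bar v)$ has the same abscissa as $q$. By Lemma 1(d), the vertical segment between them lies in $T_B(\bar v)$, and so meets no arc. Hence $\alpha^*(u)$ lies on the same wall. Different blocks give different walls, all met by one circle of radius $2\epsilon$. By (W), there are $\tilde O(r)$ such blocks.

This proves the claim.

Now consider $F\in\mathcal F_v$. If an end of the horizontal extent of $F$ lies strictly inside the $A$-range of $v$, charge the pair to $F$. Each trapezoid is charged at most twice. Otherwise $F$ extends across the whole range, and $T_A(v)$ meets one of its arcs. For a fixed $v$, an arc bounds at most two such trapezoids, one on each side.

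By the claim, $\sum_v|\mathcal F_v|=\tilde O(r^2)$. The bound on $\sum_v|\mathcal G_v|$ is symmetric. □

**Theorem 1.** *Problem 1 can be solved on $n$ points in $\tilde O(n)$ space and $\tilde O(n^{2/3})$ expected time per operation, without amortization. All answers are correct.*

*Proof.* Lemmas 7–9 hold for any maps with $\tilde O(r)$ circles in $\tilde O(1)$ batches. Randomness therefore affects only the running time. By Section 4.1 and Lemma 9, one construction supports $\Theta(n^{2/3})$ operations within the stated bound.

Apply global rebuilding [17] with periods of $\Theta(n^{2/3})$ operations. At the start of a period, take a copy-on-write snapshot. Spread the $\tilde O(n^{4/3})$ construction, including a refresh of every trapezoid, over the first half. Replay the pending operations at double speed in the second half, and then switch to the new structure. □

### 4.3 Insertion and Expiration

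A square may contain far more than $\tau$ points. We now show that each instance of Problem 1 needs only $O(\tau)$ of them.

**Lemma 10.** *For a sliding window, a structure with $\tilde O(N)$ space and $\tilde O(1)$ worst-case update time returns the number of neighbors of a point, capped at $6\tau$, in $\tilde O(\tau^{2/3})$ time.*

*Proof.* Under the standard lifting, counting points in a disk becomes counting planes below a point of $\mathbb R^3$. For a static set, build the prisms of (F4) with $K=6\tau$, and a counting structure for each list. A query locates its prism by planar point location and counts there. If no prism contains it, the count exceeds $K$. Sets of fewer than $K$ points need only the counting structure.

Number the points by arrival. For each aligned block of $2^i$ consecutive points with $i\ge1$, build this static structure during the $2^i$ insertions after the block is complete. Single points are ready at once. Discard a block when one of its points expires.

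A maximal finished block of size $2^i$ lies within $O(2^i)$ positions of an end of the window. So $O(\log N)$ finished blocks partition the window. Add their answers and cap the sum. □

**Theorem 2.** *For integer points in the Euclidean plane and any $\epsilon$ and $\tau$, exact DBSCAN over a sliding window can be maintained with $\tilde O(N)$ space and initialization time, and $\tilde O(\tau^{2/3})$ expected time for each update and query. All answers are correct. With deletions in arbitrary order, the same holds with time $\tilde O(k^{2/3})$, where $k$ bounds the number of neighbors of any point.*

*Proof.* Call a square *full* if it has at least $\tau$ points. All points of a full square are cores.

*Stored points.* For every facing pair $A,B$ with at least one point, maintain a maximal matching $M$ between neighboring points of $A$ and $B$, as in [12]. Keep the unmatched points of each side in an envelope structure (F3). A new or newly unmatched point looks for a mate with one query. An update thus changes $O(1)$ edges of $M$ in $\tilde O(1)$ time.

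Designate $\min(|A|,\tau)$ points of $A$, $\min(|B|,\tau)$ points of $B$, and $\min(|M|,\tau)$ edges of $M$. Store the designated points and the endpoints of the designated edges in the structure of Theorem 1. There are at most $4\tau$ stored points, and an update changes $O(1)$ of them.

If $A$ and $B$ contain neighboring cores, then they contain stored neighboring cores. When $|M|\ge\tau$, both squares are full and any designated edge serves. Otherwise all matched points are stored. Given neighboring cores $a$ and $b$, one of them is matched by maximality, say $a$. Either $b$ is stored too, or its square is full, in which case the mate of $a$ is a stored core.

*Weights.* A point enters the structure with weight equal to its neighbor count capped at $6\tau$, computed by Lemma 10. A window update at $c$ concerns the $O(1)$ pairs that have a square within distance $\epsilon$ of $c$. In each of them, first perform $\mathtt{Add}(c,\pm1)$ and then adjust the stored set. Finally, delete and reinsert the stored point whose weight was assigned longest ago.

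Each weight is thus reassigned within $4\tau$ such updates. If it was exact when assigned, it stays exact. Otherwise both the weight and the true count stay above $\tau$. So a stored point is active exactly when it is a core.

*Clusters.* Form a graph whose vertices are the squares containing a core, and join two squares if they contain neighboring cores. Any two points of one square are neighbors, so the components correspond to the clusters.

Vertices are recognized by $\mathtt{Probe}$ at a point of the square. Edges between facing squares are recognized by $\mathtt{Edge}$, and the other edges are determined by the vertices. An update affects $O(1)$ vertices and edges. We maintain the components, and their number, by (F5) on $N$ reusable vertex slots.

*Queries.* A point $p$ is a core if its square is full or its stored weight is at least $\tau$. Its cluster is then the component of its square.

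If $p$ is not a core, its square is not full. We must decide which nearby squares $A$ contain a core neighbor of $p$. This is immediate unless $A$ faces the square of $p$. In that case all matched points of the pair are stored. If $A$ is not full, all its points are stored. If $A$ is full and contains a neighbor of $p$, then by maximality it contains a matched neighbor of $p$. In both cases $\mathtt{Probe}(p)$ decides the question.

*Arbitrary deletions.* Only Lemma 10 used the order of deletions. For an arbitrary order, store all points of each pair with exact weights. There are at most $2k$ of them. The neighbor count of a new point is obtained from $O(1)$ calls to $\mathtt{Probe}$. □

## 5 OPTIMALITY OF *DENMAP*

The *combinatorial 4-Clique hypothesis* states that, for every $\delta>0$, no combinatorial algorithm detects a 4-clique in an $n$-vertex graph in time $O(n^{4-\delta})$; see [11]. We include randomized algorithms. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication and related algebraic methods. DenMap uses no such methods.

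### 5.1 Encoding Triples in a Window

**Lemma 11.** *Given $T\subseteq[r]^3$, one can construct in polynomial time a window of $N=\Theta(r^3)$ integer points with coordinates $r^{O(1)}$, a radius $\epsilon$, and a threshold $\tau=\Theta(r^3)$ with the following property. For any $u,v\in\{0,1\}^r$, a sequence of $5r$ slides and $r$ same-cluster queries determines, for every $l\in[r]$, whether some $(i,j,l)\in T$ has $u_i=v_j=1$. Each slide expires one point and inserts one point.*

*Proof.* We use real coordinates and $\epsilon=1$. Every distance comparison we rely on has a margin of $r^{-O(1)}$, so scaling and rounding gives integer coordinates.

*Data points.* Number the triples $(i,j,l)\in[r]^3$ lexicographically by $x=1,\dots,r^3$. Let $\omega=1/(100r^4)$, $\eta=\omega^2/(4r)$ and $e(\theta)=(\sin\theta,\cos\theta)$. Define the positions
$$a_x=(1+j\eta)\,e(x\omega),\qquad b_x=2\,e(x\omega).$$
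Both are occupied exactly when the triple belongs to $T$. We have
$$|a_x-b_{x'}|^2=(1-j\eta)^2+4(1+j\eta)\bigl(1-\cos((x-x')\omega)\bigr).$$
This is at most $1-\eta$ for $x=x'$, and at least $1+\omega^2/2$ otherwise. Thus the only neighbor of $a_x$ among the $b$-points is $b_x$. All $a$-points are mutual neighbors, and so are all $b$-points.

*Control points.* We use three kinds.

- The *row control* $R_j=(0,(j+\frac12)\eta)$. Its squared distance to an $a$-position with second index $j'$ is $(1+(j'-j-\frac12)\eta)^2$, plus a term in $[0,\eta/100]$. It therefore covers exactly the positions with $j'\le j$.
- The *cut controls* $e((x+\frac12)\omega)+(\pm\frac45,-\frac35)$. Let $g$ be the unit vector added here, and let $d$ be the vector from $e((x+\frac12)\omega)$ to an $a$-position. Then $\omega/3\le|d|\le1/10$, and $d$ is within $0.1$ radians of horizontal. The squared distance from the control to the position is $1-2d\cdot g+|d|^2$, and $|2d\cdot g|\ge|d|$. So one control covers exactly the positions up to $x$, and the other exactly those after $x$. The points $2e((x+\frac12)\omega)+(\pm\frac45,\frac35)$ do the same for the $b$-positions. Let $C_i$ be the one covering the $b$-positions with first index at most $i$.
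- The *global controls* $Y=(0,\frac12)$ and $Z=(0,\frac52)$. They cover all $a$-positions and all $b$-positions, respectively.

Also place $\tau$ points at each of $(0,-\frac14)$ and $(0,\frac{13}4)$. They make all copies of $Y$ and $Z$ cores, and they cover no data point. *Dummy* points lie at $(0,10)$.

Apart from the data points, everything has height at most $\frac12$ or at least $\frac52$. The only neighbor pairs across the line $y=\frac32$ are therefore the pairs $a_xb_x$. Hence $Y$ and $Z$ lie in the same cluster exactly when both points of some such pair are cores.

*Initial window.* The oldest $4r$ points are $R_1,\dots,R_r$, $C_1,\dots,C_r$ and $2r$ dummies. The next $r$ points are copies of $Z$. All other points are younger, and they include at least one copy each of $Y$ and $Z$.

We add controls so that $a_x$ has exactly $\tau-1-l$ neighbors and $b_x$ has exactly $\tau-1+l$. Up to constants independent of $x$, the required corrections are $j-l$ and $i+l$. As functions of $x$, both have total variation $O(r^3)$. Each unit of variation is realized by one cut control. For $\tau$ a sufficiently large multiple of $r^3$, copies of $Y$ and $Z$ then supply the constants. Dummies pad the window to a fixed size $\Theta(r^3)$.

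*Slides.* Put $u_{r+1}=v_{r+1}=0$. In the first $4r$ slides, insert $1+v_j-v_{j+1}$ copies of each $R_j$ and $1+u_i-u_{i+1}$ copies of each $C_i$, and fill the remaining slides with dummies. The old copies expire meanwhile. By telescoping, $a_x$ gains $v_j$ neighbors and $b_x$ gains $u_i$.

Each of the next $r$ slides inserts a copy of $Y$ and expires a copy of $Z$. After $t$ of these slides, the neighbor counts of $a_x$ and $b_x$ are
$$\tau-1+v_j+(t-l)\qquad\text{and}\qquad\tau-1+u_i-(t-l).$$
Both are at least $\tau$ exactly when $u_i=v_j=1$ and $l=t$. One same-cluster query on $Y$ and $Z$ after each of these slides gives the result. □

### 5.2 Lower Bound

**Theorem 3.** *Let $\delta>0$. Suppose a structure for exact planar DBSCAN, on count-based windows of $\Theta(\tau)$ integer points with coordinates $\tau^{O(1)}$, preprocesses the initial window in polynomial time. Suppose it then handles each slide and each same-cluster query in $O(\tau^{2/3-\delta})$ expected time. Then 4-cliques can be detected in $O(n^{4-\delta'})$ expected time for some $\delta'>0$, by a combinatorial reduction. If the structure supports arbitrary deletions, an amortized bound suffices.*

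*Proof.* Let the construction of Lemma 11 and the preprocessing take $O(r^c)$ time, with $c\ge3$. Divide the vertices into groups of size $r=\lceil n^{1/c}\rceil$, padding with isolated vertices. For each ordered triple of groups, repetitions allowed, let $T$ be the set of triangles in their product, and build the window of Lemma 11.

For each vertex $w$, let $u$ and $v$ indicate its neighbors in the first two groups, and run the slides. A 4-clique is found exactly when the answer is positive for some neighbor $l$ of $w$ in the third group. Afterwards, restore the initial state by undoing the memory writes. With arbitrary deletions, restore the point set by $O(r)$ inverse updates instead, so that an amortized bound applies.

The total expected time is
$$O\bigl((n/r)^3\,(r^c+n\cdot r\cdot r^{2-3\delta})\bigr)=O\bigl(n^{4-3/c}+n^{4-3\delta/c}\bigr).\qquad\square$$

Under the hypothesis, the exponent $2/3$ in Theorem 2 is therefore optimal among combinatorial algorithms. This holds for both bounds in that theorem, since the instances have $k\le N=O(\tau)$.

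## 6 RELATED WORKS

The closest work is that of Gan and Tao [9], whose exact planar algorithm has polylogarithmic amortized update time when $\tau$ is constant. We use the same graph on grid squares, which also underlies the static algorithm of de Berg, Gunawan and Roeloffzen [2]. For constant $\tau$ we do not claim to improve their logarithmic factors. Extra-N [21] precomputes the clusters of future windows. DenForest [13], the double approximation of [9], and the hashing method of Shin, Shomorony and Macgregor [19] gain speed by changing the definition of a core.

Several of our tools are borrowed. The maximal matching between squares is due to Kaplan et al. [12]. Lemma 5 adapts the sparse zones of Chazelle, Sharir and Welzl [4] and the test sets of Matoušek [15]. Making the more recently rebuilt trapezoid responsible for a pair resembles Eppstein's method for dynamic closest pairs [6]. The passage from 4-cliques to queries on a set of triples follows Jin and Xu [11]. To our knowledge, the analysis of pockets, the use of footprints and beacons, and the geometric encoding in Lemma 11 are new.

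## 7 CONCLUSION

Exact DBSCAN clusters can be maintained faster than the changes to their cores can be listed. For integer points in the plane, a sliding-window operation takes $\tilde O(\tau^{2/3})$ expected time. Under the combinatorial 4-Clique hypothesis, this exponent is optimal for combinatorial algorithms.

The result is theoretical. Its polylogarithmic factors are large, and we have not implemented it. The lower bound does not cover algebraic algorithms, or sliding-window costs amortized over a whole stream. These two cases, and higher dimensions, are not settled here.
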